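\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\act}{\mathcal{A}}

\title{Minimal fluctuations of the heat released\\ by controlled Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Markov jump process on a finite connected network, driven between two strictly positive distributions in a time $T$. The symmetric part of the rates is fixed, while the driving may be arbitrarily fast and non-conservative. For every $p\ge2$ we determine the asymptotics as $T\to\infty$, with the exact constant, of the smallest $p$-th central moment of the heat, the work and the entropy production. The optimal moments are those of a Gaussian of variance $2\DD^2/T$. For the entropy production, $\DD$ is the thermodynamic distance from the initial distribution to the target or to the boundary of the probability simplex, whichever is nearer. For the heat and a non-uniform target, $\DD$ is the distance from the uniform distribution to that boundary, whatever the boundary data. The reason is that, once a single state is empty, the transition can be completed with negligible fluctuations. We also prove that the variance of the entropy production can fall below its geodesic value, at order $1/T$, only if the mean entropy production stays away from zero.
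\end{abstract}

\section{Introduction}

A device working at the scale of thermal noise releases a different amount of heat each time it is run. A protocol for such a device should therefore be judged by the spread of the heat as well as by its average. For the average there is a developed theory, which for Langevin dynamics reduces to optimal transport \cite{ScSe07,AuMeMG11}.

Muratore-Ginanneschi, Mej\'ia-Monasterio and Peliti \cite{MMP} posed the corresponding problem for jump processes. They found that it becomes non-trivial when the symmetric part of the rates, which they call the \emph{reduced traffic}, is held fixed, and they derived equations for the protocol of least mean heat. Later work showed that this protocol is in general non-conservative \cite{ReSe21} and bounded the resulting gain \cite{MeDe26}. The conclusions of \cite{MMP} propose the same setting for the control of higher moments of the heat. We solve that problem for long time horizons.

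The existing picture of work fluctuations comes from slow driving. There the work is Gaussian to leading order, with a variance equal to twice the mean dissipation \cite{SpSe04}. Both are then minimized by a geodesic of the thermodynamic metric \cite{SaBe83,SiCr12}. The two optimal protocols are known to differ in the presence of quantum coherence \cite{MiScAnPe19}, at the next order in the driving speed \cite{BlSi20}, and for rapid driving \cite{RoPeMi23}. Solon and Horowitz \cite{SoHo18} computed the trade-off between mean and variance in model systems and found an abrupt change in the optimal protocol. The expansions in these works assume that the protocol is slow throughout, or fast throughout. We know of no earlier determination of the minimal fluctuations over all protocols on a general network.

We show that the geodesic need not minimize the fluctuations, even at leading order in $1/T$. A competing protocol spends almost all of the available time emptying one state. It then completes the transition at a negligible cost in fluctuations. We prove that the better of these two strategies is asymptotically optimal, for all central moments of order $p\ge2$ at once. For the boundary data of the three-state example of \cite{MMP}, the long-time variance of the entropy production drops by a factor larger than $190$. For the erasure of $n$ bits, the factor is exponential in $n$.

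Two ideas in our construction have precedents. When time is unlimited, unoccupied levels are known to permit almost deterministic exchanges of work \cite{Ab13,HoOp13}, a fact related to absolute irreversibility \cite{MuFuUe14}. Empty buffer states have been used to route probability through a network \cite{OwKoWo19,KoWo21}. Our contribution is the exact finite-time price of the empty state, together with a matching lower bound for arbitrary protocols.

The paper is organized as follows. In \S\ref{sec:jump} we define the process and its thermodynamic metric. In \S\ref{sec:cost} we state the results and represent the fluctuations by a martingale. We prove the lower bound in \S\ref{sec:lower} and construct protocols attaining it in \S\ref{sec:upper}. In \S\ref{sec:price} we study their cost in mean entropy production, and in \S\ref{sec:ex} we work out examples. Two technical lemmas are proved in the appendices.

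\section{Jump processes with fixed reduced traffic}
\label{sec:jump}

Let $\Ss$ be a set of $N$ states, $2\le N<\infty$. The reduced traffic is a fixed symmetric matrix $G_{xy}\ge0$ with zero diagonal. The pairs with $G_{xy}>0$ are called edges, and we assume that they form a connected graph. The symbol $\sum_{x\sim y}$ counts each edge once, whereas $\sum_{x,y}$ counts both orientations.

A \emph{protocol} is a bounded measurable function $A_{yx}(t)=-A_{xy}(t)$ on the edges, for $t\in[0,T]$. No bound common to all protocols is imposed. As in \cite{MMP}, the process $\xi_t$ jumps from $x$ to $y$ at the rate
\begin{equation}
K_{yx}(t)=G_{xy}\,e^{A_{yx}(t)/2},
\end{equation}
and such a jump releases the heat $A_{yx}(t)$, in units of $k_B$ times the temperature. We write $Q_t$ for the heat released up to time $t$, and $m(t)$ for the law of $\xi_t$. Two strictly positive distributions $m^o,m^f$ are given. The process starts from $m^o$, and a protocol is \emph{admissible} if $m(T)=m^f$.

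Given two real functions $U^o,U^f$ on $\Ss$, we study
\begin{equation}
W=Q_T+U^f(\xi_T)-U^o(\xi_0).
\end{equation}
This is the work done if $U^o,U^f$ are the initial and final energies. It is the heat if $U^o=U^f=0$. If $U^o=-\ln m^o$ and $U^f=-\ln m^f$, it is the stochastic entropy production $\Sigma$ \cite{Sei05}. Its mean $\E\Sigma$ is the time integral of a non-negative rate, and is the cost minimized in \cite{MMP}. We denote the two Gibbs distributions by
\[
\mu^o\propto e^{-U^o},\qquad \mu^f\propto e^{-U^f}.
\]

By \emph{relaxation in the potential} $U$ we mean the constant protocol $A_{yx}=U(x)-U(y)$. It keeps $Q_t+U(\xi_t)$ constant on every trajectory. It also brings $m(t)$ exponentially fast to the distribution proportional to $e^{-U}$.

\subsection{Thermodynamic length and the distance to an empty state}

For a non-negative vector $w$ put $\omega_{xy}(w)=G_{xy}\sqrt{w_xw_y}$. On strictly positive distributions define the Riemannian metric
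\begin{equation}\label{metric}
\|\dot\mu\|_\mu^2=\min\Big\{\sum_{x\sim y}\omega_{xy}(\mu)\,\alpha_{yx}^2\ :\ \alpha_{yx}=-\alpha_{xy},\quad \dot\mu_x=\sum_y\omega_{xy}(\mu)\,\alpha_{yx}\Big\},
\end{equation}
and let $d$ be its distance. This is the quadratic approximation to the entropy production rate of \cite{MMP}. It is also the transport metric of Maas \cite{Maas11} for the geometric mean. The distance to the boundary of the simplex is
\begin{equation}
D(\mu)=\lim_{\delta\downarrow0}D_\delta(\mu),\qquad D_\delta(\mu)=\inf\{d(\mu,\nu):0<\min_x\nu_x\le\delta\}.
\end{equation}
It is strictly positive, and $D_\delta$ increases as $\delta$ decreases.

Following \cite{MMP}, we describe paths by their amplitudes $\psi=\sqrt\mu$. These obey the linear equation
\begin{equation}\label{amp}
\psi_x'(s)=\frac12\sum_yG_{xy}\,\alpha_{yx}(s)\,\psi_y(s),\qquad 0\le s\le1,\qquad \sum_x\psi_x^2=1 .
\end{equation}
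A \emph{regular path} is a solution with bounded measurable $\alpha$, strictly positive on $[0,1)$, for which one of the following holds.
\begin{itemize}
\item All components of $\psi(1)$ are positive.
\item Exactly one component $\psi_z(1)$ vanishes, $\psi_z'(1)<0$, and $\alpha$ is constant near $s=1$. We then say that the path \emph{empties} $z$.
\end{itemize}
The action of the path is $\act=\int_0^1\sum_{x\sim y}\omega_{xy}(\psi^2)\,\alpha_{yx}^2\,ds$. Thus $d(\mu,\nu)^2$ is the infimum of $\act$ over regular paths from $\mu$ to $\nu$.

Starting from any positive distribution $\nu$, a state $z$ can be emptied into a neighbour $y$ by rotating $(\psi_z,\psi_y)$ at constant speed. The radius is $r=\sqrt{\nu_z+\nu_y}$ and the angle is $\beta=\arcsin(\sqrt{\nu_z}/r)\le\pi\sqrt{\nu_z}/(2r)$. Since $|\alpha_{yz}|=2\beta/G_{zy}$ and $\psi_z\psi_y\le r^2/2$, this rotation has action
\begin{equation}\label{rot}
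\act\le 2r^2\beta^2/G_{zy}\le5\,\nu_z/G_{zy}.
\end{equation}
In particular $D(\nu)^2\le5\nu_z/G_{zy}$.

Now take a path from $\mu$ of length at most $D_\delta(\mu)+\delta$ that ends where some $\nu_z\le\delta$. Run it at constant speed for a time $1-\sqrt\delta$, and use the remaining time for the rotation. Letting $\delta\to0$ shows that \emph{there are regular paths from $\mu$ that empty a state and have action arbitrarily close to $D(\mu)^2$.}

\section{Central moments as cost functionals}
\label{sec:cost}

Throughout, the network and the boundary data are fixed while $T\to\infty$. We write $\zeta$ for a standard Gaussian variable.

\begin{theorem}\label{th1}
Let $m^o,m^f$ be strictly positive, and put
\[
\DD=\begin{cases}\min\{d(\mu^o,\mu^f),\,D(\mu^o)\}&\text{if } m^f=\mu^f,\\ D(\mu^o)&\text{if } m^f\ne\mu^f.\end{cases}
\]
Then for every real $p\ge2$
\begin{equation}\label{main}
\lim_{T\to\infty}T^{p/2}\inf\,\E|W-\E W|^p=(2\DD^2)^{p/2}\,\E|\zeta|^p,
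\end{equation}
where the infimum runs over all admissible protocols on $[0,T]$.
\end{theorem}

For the entropy production, and for the heat with a non-uniform target, the case $p=2$ reads
\begin{equation}\label{cases}
T\inf\Var\,\Sigma\to2\min\{d(m^o,m^f),D(m^o)\}^2,\qquad T\inf\Var\,Q_T\to2D(\mathrm{unif})^2 .
\end{equation}
The second limit depends only on the network. By comparison, quasi-static driving from $m^o$ to $m^f$ leaves the heat with the variance $\Var_{m^o}(\ln m^o)+\Var_{m^f}(\ln m^f)$, which does not decay with $T$.

The second theorem shows that the familiar geodesic value is correct precisely within the class of asymptotically reversible protocols.

\begin{theorem}\label{th2}
Let $m^o,m^f$ be strictly positive, and consider admissible protocols with $T\to\infty$.
\begin{itemize}
\item[(i)] If $\E\Sigma\to0$, then $\liminf T\,\Var\,\Sigma\ge2d(m^o,m^f)^2$.
\item[(ii)] For every $v>2d(m^o,m^f)^2$ there are protocols with $\E\Sigma=O(1/T)$ and $\limsup T\,\Var\,\Sigma\le v$.
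\item[(iii)] For every $v>2D(m^o)^2$ there are protocols with $\E\Sigma=O(1)$ and $\limsup T\,\Var\,\Sigma\le v$.
\end{itemize}
\end{theorem}

Below, $c$ and $C$ are positive constants independent of $T$. They may change from line to line.

\subsection{The value function turns the heat into a martingale}

For a given protocol let $u_x(t)=\E[Q_T-Q_t+U^f(\xi_T)\mid\xi_t=x]$. This is the value function of the last appendix of \cite{MMP}, with terminal condition $u(T)=U^f$. Define the antisymmetric \emph{mismatch}
\[
\eps_{yx}=A_{yx}+u_y-u_x .
\]
The backward Kolmogorov equation is $\dot u_x=-\sum_yK_{yx}\eps_{yx}$. In terms of $w=e^{-u}$ we have
\begin{equation}\label{weq}
K_{yx}=G_{xy}\sqrt{\frac{w_y}{w_x}}\;e^{\eps_{yx}/2},\qquad \dot w_x=\sum_y\omega_{xy}(w)\,\eps_{yx}\,e^{\eps_{yx}/2}.
\end{equation}
We also set $\ZZ=\sum_xw_x$ and $\mu(t)=w(t)/\ZZ(t)$. Summing (\ref{weq}) over $x$ gives
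\begin{equation}\label{Zeq}
\dot\ZZ=2\sum_{x\sim y}\omega_{xy}(w)\,\eps_{yx}\sinh\frac{\eps_{yx}}2\ \ge0 .
\end{equation}

The process $Q_t+u_{\xi_t}(t)$ is a martingale, and it increases by $\eps_{yx}$ at a jump from $x$ to $y$. Therefore
\begin{equation}\label{var}
V:=\Var\,W=\Var_{m^o}\big(u(0)-U^o\big)+\int_0^T\sum_{x,y}m_xK_{yx}\,\eps_{yx}^2\,dt .
\end{equation}
The correspondence can be reversed. Any bounded antisymmetric $\eps$, together with a positive solution $w$ of the differential equation in (\ref{weq}), defines a protocol $A_{yx}=\eps_{yx}+u_x-u_y$. Under that protocol $Q_t+u_{\xi_t}(t)$ is a martingale with jumps $\eps$.

We will use the elementary inequalities
\begin{equation}\label{elem}
|e^{\eps/2}-1|\le|\eps|\cosh\frac\eps2,\qquad 2\eps\sinh\frac\eps2\le\eps^2\cosh\frac\eps2 .
\end{equation}

\section{Lower bound on the central moments}
\label{sec:lower}

\subsection{A small variance forces adiabatic evolution}

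The protocol is not assumed to be slow. The next lemma, proved in Appendix~\ref{ap:adiab}, shows that an integral bound on the mismatch is enough.

\begin{lemma}\label{adiab}
Fix $\delta,C_0>0$. Suppose that (\ref{weq}) holds on $[0,\tau]$, that $\min_x\mu_x(t)\ge\delta$ there, and that
\begin{equation}\label{small}
\int_0^\tau\sum_{x\sim y}\eps_{yx}^2\cosh\frac{\eps_{yx}}2\,dt\le\frac{C_0}T .
\end{equation}
Then, for $T$ large enough, any initial distribution and $s,t\in[0,\tau]$:
\begin{itemize}
\item[(a)] $\|m(t)-\mu(t)\|_1\le C(e^{-ct}+T^{-1/2})$;
\item[(b)] $|\mathrm{Cov}(f(\xi_s),g(\xi_t))|\le Ce^{-c|t-s|}\|f\|_\infty\|g\|_\infty$ for all $f,g$;
\item[(c)] $\min_xm_x(t)\ge c_1\min_xm_x(0)$.
\end{itemize}
The constants and the threshold for $T$ depend only on $G,\delta,C_0$. Moreover $c_1\in(0,1]$ does not depend on $C_0$.
\end{lemma}

We now prove the lower bound in (\ref{main}). We may assume $\DD>0$. Take admissible protocols, along a sequence $T\to\infty$, for which $T^{p/2}\E|W-\E W|^p$ is bounded. Since $p\ge2$, we have $V\le C/T$. The first term in (\ref{var}) then gives $\mu(0)=\mu^o+O(T^{-1/2})$.

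Fix $\delta<\min_x\mu^o_x$. Let $\tau$ be the first time at which $\min_x\mu_x(t)=\delta$, and put $\tau=T$ if there is no such time. Note that $\tau$ is not random.

As long as $t\le\tau$ and $\min_xm_x(t)\ge\frac12c_1\min_xm^o_x$, formulas (\ref{weq}) and (\ref{var}) imply (\ref{small}) on $[0,t]$, with a fixed $C_0$. By Lemma~\ref{adiab}(c) this threshold for $m$ is never reached. Hence the lemma applies on all of $[0,\tau]$.

If $\min_x\mu_x$ never reaches $\delta$, then $\mu(\tau)=\mu^f$, and Lemma~\ref{adiab}(a) gives $m^f=\mu^f+O(T^{-1/2})$. For large $T$ this is possible only if $m^f=\mu^f$. In all cases, therefore,
\begin{equation}\label{far}
d(\mu(0),\mu(\tau))\ge\DD_\delta-o(1),
\end{equation}
where $\DD_\delta$ is defined like $\DD$, with $D_\delta$ in place of $D$.

Next we show that this distance is covered by small mismatches. Put $\hat\eps_{yx}(t)=\eps_{yx}(t)$ if $|\eps_{yx}(t)|\le T^{-3/4}$ and $\sqrt T\le t\le\tau$, and $\hat\eps_{yx}(t)=0$ otherwise. On every edge
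\[
\int_0^\tau|\eps-\hat\eps|\,dt\le T^{3/4}\int_0^\tau\eps^2dt+T^{1/2}\,T^{-3/4}=O(T^{-1/4}).
\]
Together with (\ref{weq}), (\ref{Zeq}), (\ref{elem}) and (\ref{small}), this gives
\[
\dot\mu_x=\sum_y\omega_{xy}(\mu)\,\hat\eps_{yx}+R_x,\qquad \sum_xR_x=0,\qquad\int_0^\tau\|R\|_1\,dt=O(T^{-1/4}).
\]
On $\{\min_x\mu_x\ge\delta\}$ the metric (\ref{metric}) is equivalent to the Euclidean one. So (\ref{far}) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{actlow}
T\int_0^\tau\sum_{x\sim y}\omega_{xy}(\mu)\,\hat\eps_{yx}^2\,dt\ge\DD_\delta^2-o(1).
\end{equation}

Consider the rescaled predictable quadratic variation of the small jumps,
\[
\Gamma_t=\int_0^t\gamma_s(\xi_s)\,ds,\qquad\gamma_s(x)=T\sum_yK_{yx}(s)\,\hat\eps_{yx}(s)^2 .
\]
Wherever $\hat\eps_{yx}\ne0$, Lemma~\ref{adiab}(a) gives $m_xK_{yx}=(1+o(1))\,\omega_{xy}(\mu)$ uniformly. Each edge is counted twice, so (\ref{actlow}) implies $\E\Gamma_\tau\ge2\DD_\delta^2-o(1)$. Moreover $\|\gamma_s\|_\infty\le CT^{-1/2}$ and $\int_0^\tau\|\gamma_s\|_\infty ds\le C$. By Lemma~\ref{adiab}(b), $\Var\,\Gamma_\tau\le CT^{-1/2}$. We conclude that
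\begin{equation}\label{clock}
\mathrm P(\Gamma_\tau<v)\to0\qquad\text{for every }0<v<2\DD_\delta^2 .
\end{equation}

\subsection{From the variance to the higher moments}

We use a standard interpolation along the heat semigroup. Let $X_t$ be the conditional expectation of $\sqrt T\,(W-\E W)$ given the trajectory up to time $t$. It is a centred martingale with jumps $\sqrt T\eps$.

Let $f\in C^3(\mathbb R)$ be convex, with $f''$ and $f'''$ bounded, and set $g(s,a)=\E f(a+\sqrt s\,\zeta)$. Then $g$ is convex in $a$, $\partial_sg=\frac12\partial_a^2g$, and $|\partial_a^3g|\le\|f'''\|_\infty$. Fix $v$ as in (\ref{clock}). Let $\varsigma$ be the smaller of $\tau$ and the first time at which $\Gamma_t=v$.

Up to time $\varsigma$, the drift of $Y_t=g(v-\Gamma_t,X_t)$ in state $x$ is
\[
\sum_yK_{yx}\Big[g(\cdot,X_t+\sqrt T\eps_{yx})-g-\sqrt T\eps_{yx}\,\partial_ag\Big]-\tfrac12\gamma_t(x)\,\partial_a^2g .
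\]
Each bracket is non-negative by convexity. For the terms with $\hat\eps_{yx}\ne0$ we have $\sqrt T|\eps_{yx}|\le T^{-1/4}$, and we apply Taylor's formula. The drift is thus at least $-CT^{-1/4}\gamma_t(x)$. With Jensen's inequality at time $0$ we obtain
\[
\E Y_\varsigma\ge\E Y_0-CT^{-1/4}v\ge g(v,0)-CT^{-1/4}v .
\]
On the other hand $Y_\varsigma\le f(X_\varsigma)+\frac v2\|f''\|_\infty\mathbf 1_{\{\Gamma_\tau<v\}}$, and $\E f(X_\varsigma)\le\E f(X_T)$ by convexity. From (\ref{clock}) we get
\[
\liminf\E f\big(\sqrt T\,(W-\E W)\big)\ge\E f(\sqrt v\,\zeta).
\]
The function $|a|^p$ is an increasing limit of such functions $f$, obtained by cutting off its second derivative near $0$ and near infinity. Letting $v\uparrow2\DD_\delta^2$ and then $\delta\downarrow0$ proves the lower bound in Theorem~\ref{th1}.

\section{Protocols attaining the bound}
\label{sec:upper}

Put $b=(\ln T)^2$. We call a quantity \emph{negligible} if it is $O(T^{-k})$ for every $k$. A random variable is negligible if each of its $L^q$ norms, $q<\infty$, is negligible. We build the protocol from stages. Within a stage, $Q$ denotes the heat released, and $\xi_{\rm in},\xi_{\rm out}$ denote the first and last states.

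\subsection{Slow driving can empty one state}

\begin{lemma}\label{slow}
Let $\psi$ be a regular path with action $\act$, and let $U=-\ln\psi(0)^2$. Let $U'$ be any real function on $\Ss$ with $U'(x)=-\ln\psi_x(1)^2$ whenever $\psi_x(1)>0$. There is a stage of duration $T+O(1)$ such that, for any initial distributions,
\[
Q+U'(\xi_{\rm out})-U(\xi_{\rm in})=M+R .
\]
Here $\E[M\mid\xi_{\rm in}]=0$, the variable $\sqrt T\,M$ converges to $\sqrt{2\act}\,\zeta$ in law and in all absolute moments, and $\|R\|_q=O(1/T)$ for every $q<\infty$. If the path empties $z$, then $\mathrm P(\xi_{\rm out}=z)$ is negligible.
\end{lemma}

\begin{proof}
Take $\eps(t)=\alpha(t/T)/T$, and solve (\ref{weq}) from $w(0)=\psi(0)^2$. For $\varphi=\sqrt w$ the equation is linear:
\[
\dot\varphi_x=\frac12\sum_yG_{xy}\,\eps_{yx}e^{\eps_{yx}/2}\,\varphi_y .
\]
Comparison with (\ref{amp}) gives $\varphi(t)=\psi(t/T)+O(1/T)$.

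If $\psi(1)$ is positive, we stop at time $T$. If the path empties $z$, we continue $\alpha$ as a constant beyond $s=1$ and stop when $\varphi_z$ first equals $e^{-b}$. Since $\psi_z'(1)<0$, this happens at a time $T+O(1)$. All other amplitudes stay bounded away from zero. We use the protocol defined by $(\eps,w)$, and let $M$ be the total increment of the martingale $Q_t+u_{\xi_t}(t)$.

\emph{The emptied state.} The master equation gives $\dot m_z\le C\varphi_z-c\,m_z/\varphi_z$. Since $|\dot\varphi_z|\le C/T$, the ratio $r=m_z/\varphi_z^2$ satisfies
\[
\dot r\le(C-cr+Cr/T)/\varphi_z .
\]
So $r$ stays bounded for large $T$, and $\mathrm P(\xi_{\rm out}=z)\le Ce^{-2b}$. The remainder $R$ is the value of $U'-u$ at $\xi_{\rm out}$. It is $O(1/T)$ away from $z$ and $O(b)$ at $z$. This proves the bound on $R$.

\emph{The martingale.} The rates out of states other than $z$ are bounded. The number of jumps out of $z$ exceeds the number of jumps into $z$ by at most one. Hence the number of jumps in an interval of length $\ell$ is dominated by $1+2\,\mathrm{Poisson}(C\ell)$. Each jump of $M$ is $O(1/T)$. By the Burkholder--Davis--Gundy inequality $\E|M|^q\le C_q\E[M]^{q/2}$, where $[M]$ is the sum of the squared jumps, all moments of $\sqrt TM$ are bounded. Likewise, the increment of $\sqrt TM$ after time $(1-\eta)T$ has variance at most $C\eta+o(1)$.

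On $[0,(1-\eta)T]$ Lemma~\ref{adiab} applies. By part (a), the predictable quadratic variation of $\sqrt TM$ on this interval has mean tending to $2\int_0^{1-\eta}\sum_{x\sim y}\omega_{xy}(\psi^2)\alpha_{yx}^2\,ds$. By part (b), its variance is $O(1/T)$.

The martingale central limit theorem \cite[Ch.~VIII]{JaSh03} states that martingales started at zero, whose jumps are bounded by constants tending to zero and whose predictable quadratic variations converge in probability to a constant, converge in law to the centred Gaussian with that variance. Applying it and letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{One empty state allows transfer without fluctuations}

\begin{lemma}\label{fast}
Let $U,U'$ be real functions on $\Ss$. Let $\nu$ be a distribution vanishing at some state $z'$. Suppose that $\mathrm P(\xi_{\rm in}=z)$ is negligible for some state $z$. Then there is a stage of negligible duration with the following properties. The law of $\xi_{\rm out}$ is $\nu$ up to a negligible error, and $Q+U'(\xi_{\rm out})-U(\xi_{\rm in})$ is a $T$-dependent constant plus a negligible variable.
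\end{lemma}

\begin{proof}
A \emph{pulse} from $x$ to a neighbour $y$, with heat $a$ and strength $\lambda$, sets $A_{yx}=a$ for a time $\lambda e^{-a/2}/G_{xy}$. During the pulse $A=0$ on all other edges. We only use $b\le a\le Cb$ and $\lambda\le b$, so each pulse has negligible duration. A pulse is \emph{full} if $\lambda=b$.

Generate the process from independent Poisson clocks, one for each oriented edge. Call a ring \emph{stray} if it does not belong to the oriented edge being pulsed. Stray clocks have bounded rates. We will use a bounded number of pulses. So, outside an event of negligible probability, $\xi_{\rm in}\ne z$, there is no stray ring, and the pulsed clock rings during every full pulse.

In the absence of stray rings, a pulse moves a particle at $x$ to $y$ with probability $1-e^{-\lambda}$, releasing exactly $a$. It leaves particles at other states in place. We apply three groups of pulses.

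\emph{Collection.} Go through the states $x\ne z$ in order of non-decreasing graph distance $k$ from $z$. For each of them, apply full pulses along a shortest path from $x$ to $z$, each with heat $(Nb+U(x))/k$. This heat exceeds $b$ for large $T$, because $k<N$. The intermediate states are closer to $z$, so they have already been emptied. Every particle ends at $z$, with $Q-U(\xi_{\rm in})=Nb$.

\emph{Displacement.} Move the particle from $z$ to $z'$ by full pulses with heat $b$. This adds a constant to $Q$.

\emph{Distribution.} Go through the states with $\nu_x>0$ in order of non-increasing graph distance $k$ from $z'$. For each of them, apply pulses along a shortest path from $z'$ to $x$, each with heat $(Nb-U'(x))/k$. Choose the strength of the first pulse so that it removes probability $\nu_x$ from $z'$. For the last state $x$, take the first pulse full. All subsequent pulses on each path are full. The intermediate states are closer to $z'$, so they have not yet been filled. The heat released in this group, plus $U'(\xi_{\rm out})$, equals $Nb$.

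Both claims therefore hold outside an event of negligible probability. On every trajectory, the number of jumps is at most the number of pulses plus twice the number of stray rings. Hence $\|Q\|_q=O(b)$ for all $q$. By the Cauchy--Schwarz inequality, the exceptional event contributes negligibly to every moment.
\end{proof}

\subsection{Assembling the protocol}

The final distribution has to be reached exactly. This is ensured by the following lemma, proved in Appendix~\ref{ap:land}.

\begin{lemma}\label{land}
Let $\bar m(t)$, $0\le t\le t_1$, be a fixed strictly positive solution of the master equation for relaxation in $U^f$, with $\bar m(t_1)=m^f$. Suppose that the law of $\xi_{\rm in}$ is $\bar m(0)$ up to a negligible error. Then there is a stage of duration $t_1$ for which $\xi_{\rm out}$ has law exactly $m^f$, and $Q+U^f(\xi_{\rm out})-U^f(\xi_{\rm in})$ is negligible.
\end{lemma}

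Additive constants do not affect central moments, so we take $U^o=-\ln\mu^o$ and $U^f=-\ln\mu^f$. We apply Lemma~\ref{slow} with $T-3b$ in place of $T$. Any time left over is spent at the beginning, relaxing in $U^o$, which contributes nothing to $W$.

\emph{The direct route, for $m^f=\mu^f$.} Apply Lemma~\ref{slow} to a regular path from $\mu^o$ to $\mu^f$. Then relax in $U^f$ for a time $b$. Finish with Lemma~\ref{land}, taking $\bar m\equiv m^f$ and $t_1=1$.

\emph{The route through the boundary, for any $m^f$.} Apply Lemma~\ref{slow} to a regular path from $\mu^o$ that empties a state. Then apply Lemma~\ref{fast}, passing from the final potential of the slow stage to $U^f$. The distribution $\nu$ is chosen as follows.
\begin{itemize}
\item If $m^f=\mu^f$, let $\nu$ be a point mass, and finish as in the direct route.
\item If $m^f\ne\mu^f$, run the relaxation in $U^f$ backwards in time from $m^f$. Its generator is reversible and irreducible, so every non-stationary solution is unbounded backwards in time. The solution therefore first meets the boundary of the simplex after a finite time $t_*>0$, and we let $\nu$ be the point where it does. After Lemma~\ref{fast}, relax in $U^f$ for a time $t_*/2$, and use Lemma~\ref{land} for the remaining $t_*/2$.
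\end{itemize}

On either route the potentials of consecutive stages cancel. We obtain $W=\text{constant}+M+R$, with $M$ as in Lemma~\ref{slow} and $\|R\|_p=O(1/T)$. Consequently
\[
T^{p/2}\,\E|W-\E W|^p\to(2\act)^{p/2}\,\E|\zeta|^p .
\]
The action $\act$ can be taken arbitrarily close to $d(\mu^o,\mu^f)^2$ on the first route, and to $D(\mu^o)^2$ on the second. This completes the proof of Theorem~\ref{th1}.

The constraint $m(T)=m^f$ entered the lower bound only in the alternative leading to (\ref{far}). So if the final distribution is left free, as is usual for work fluctuations, (\ref{main}) holds with $\DD=\min\{d(\mu^o,\mu^f),D(\mu^o)\}$.

\section{The cost in mean entropy production}
\label{sec:price}

In this section $W=\Sigma$, and we prove Theorem~\ref{th2}. On the direct route the constant in the decomposition of $W$ is zero, so $\E\Sigma=O(1/T)$. This proves part (ii).

\subsection{Reversible protocols cannot use the shortcut}

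To prove part (i), we may assume that $\E\Sigma\to0$ and $V\le C/T$. We can no longer stop the argument when $\mu$ approaches the boundary.

By the definition of $u$, the mean entropy produced during $[t,T]$ equals
\[
\sum_xm_x\ln\frac{m_x}{w_x}=\sum_xm_x\ln\frac{m_x}{\mu_x}-\ln\ZZ(t).
\]
It is at most $\E\Sigma$. By (\ref{Zeq}), $\ZZ(t)\le\ZZ(T)=1$, so both terms on the right are non-negative. Pinsker's inequality then gives
\[
\sup_t\|m(t)-w(t)\|_1\to0 .
\]

Fix $\eta\in(0,1)$ and a positive $\delta$ smaller than all entries of $m^o$ and $m^f$. Call $x$ \emph{heavy} at time $t$ if $w_x(t)>\delta$. For heavy states $m_x\ge(1-o(1))\,w_x$. Hence (\ref{weq}) and (\ref{var}) give
\begin{equation}\label{heavy}
\int_0^T\sum_{x\ \rm heavy}\ \sum_y\omega_{xy}(w)\,\eps_{yx}^2\,e^{\eps_{yx}/2}\,dt\le(1+o(1))\,V .
\end{equation}
Let $J_{yx}=\omega_{xy}(w)\eps_{yx}$ if both $x$ and $y$ are heavy, and $J_{yx}=0$ otherwise. Both orientations of such an edge occur in (\ref{heavy}), and $\cosh\ge1$. Therefore
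\begin{equation}\label{Jact}
\int_0^T\sum_{x\sim y}\frac{J_{yx}^2}{\omega_{xy}(w)}\,dt\le(1+o(1))\,\frac V2 .
\end{equation}

Put $\hat w_x=\eta+\max\{w_x,\delta\}$. Almost everywhere, its derivative is $\dot w_x$ when $x$ is heavy and zero otherwise. Write this derivative as $\sum_yJ_{yx}+R_x$. There are two kinds of contribution to $R_x$.

An edge between two heavy states contributes $\omega\eps(e^{\eps/2}-1)$. By (\ref{elem}) and (\ref{heavy}), the integral of its absolute value is $O(V)$.

An edge from a heavy $x$ to a state $y$ that is not heavy contributes $\omega\eps e^{\eps/2}$, where $\eps=\eps_{yx}$ and $\omega\le C\sqrt\delta$. Distinguishing $\eps\le1$ from $\eps>1$, we find
\[
\omega|\eps|e^{\eps/2}\le\sqrt{2\omega}\,\big(\omega\eps^2e^{\eps/2}\big)^{1/2}+\omega\eps^2e^{\eps/2}.
\]
Using (\ref{heavy}) and $TV\le C$, we obtain
\[
\int_0^T\|R\|_1\,dt\le C\delta^{1/4}+o(1),
\]
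with $C$ independent of $\delta$.

Now normalize: $\rho=\hat w/n$ with $n=\sum_x\hat w_x$. For large $T$ we have $n\ge1$, and $\min_x\rho_x\ge c\eta$. The velocity of $\rho$ is
\[
\dot\rho_x=\frac1n\sum_yJ_{yx}+\frac1n\Big(R_x-\rho_x\sum_yR_y\Big).
\]
Since $n^2\omega(\rho)=n\,\omega(\hat w)\ge\omega(w)$, the first term has squared norm at most $\sum_{x\sim y}J_{yx}^2/\omega_{xy}(w)$. The second has norm at most $C_\eta\|R\|_1$. By (\ref{Jact}),
\[
d(\rho(0),\rho(T))\le\sqrt{TV/2}+C_\eta\delta^{1/4}+o(1).
\]
The endpoints tend to $(m^o+\eta)/(1+N\eta)$ and $(m^f+\eta)/(1+N\eta)$. Letting $T\to\infty$, then $\delta\to0$, and finally $\eta\to0$ proves part (i).

\subsection{A bounded mean entropy production suffices}

The pulses of Lemma~\ref{fast} release a heat that grows with $T$. For part (iii) we replace them by a second use of Lemma~\ref{slow}, in which the final potential of the emptied state is arbitrary. We describe potentials by unnormalized weights $w=e^{-U}$, starting from $w=m^o$. Fix a large number $\Lambda$.

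First follow a regular path of action $\act$ that empties a state $z$, and assign to $z$ the weight $\Lambda$.

Next take each $y\ne z$ in turn. Empty it into a neighbour by the rotation of \S\ref{sec:jump}, and assign to it the weight $\Lambda m^f_y/m^f_z$. Only the original unit of weight is ever moved by these rotations. Before its turn, $y$ therefore has weight at most $1$, out of a total of at least $\Lambda$. By (\ref{rot}), each rotation has action $O(1/\Lambda)$.

The total weight is now $\ZZ=1+\Lambda/m^f_z$, and $w/\ZZ=m^f+O(1/\Lambda)$. Join $w/\ZZ$ to $m^f$ by a path of action $O(\Lambda^{-2})$. Finish as in the direct route.

Out of the time $T-3b$, give a fraction $1-\Lambda^{-1/2}$ to the first slow stage. Share the rest equally among the other $N$ slow stages. Summing the identities of Lemma~\ref{slow} gives $\Sigma=\ln\ZZ+\sum_kM_k+R$, with $\|R\|_2=O(1/T)$. The $M_k$ are centred and orthogonal, by the Markov property. Hence
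\[
\E\Sigma\to\ln\Big(1+\frac\Lambda{m^f_z}\Big),\qquad T\,\Var\,\Sigma\to\frac{2\act}{1-\Lambda^{-1/2}}+O(\Lambda^{-1/2}).
\]
Taking $\act$ close to $D(m^o)^2$ and $\Lambda$ large proves part (iii).

\section{Examples: two, three and many states}
\label{sec:ex}

\subsection{Constant reduced traffic}

Take $G_{xy}=1$ for all $x\ne y$, which is the constant traffic of \cite{MMP} in units of its time scale. Put
\[
\Theta(a)=\int_0^a[s(1-s)]^{-1/4}\,ds,\qquad\Theta(1)=B(\tfrac34,\tfrac34)\approx1.694 .
\]
For any state $z$, two applications of the Cauchy--Schwarz inequality give
\[
|\dot\mu_z|\le\|\dot\mu\|_\mu\Big(\sum_y\omega_{zy}(\mu)\Big)^{1/2}\le\|\dot\mu\|_\mu\big[(N-1)\mu_z(1-\mu_z)\big]^{1/4}.
\]
Equality holds on paths along which the other states are equally populated. Thus $D(\mathrm{unif})=(N-1)^{-1/4}\Theta(1/N)$. For every positive $m^o$ and every positive non-uniform $m^f$,
\begin{equation}
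\lim_{T\to\infty}T\inf\Var\,Q_T=\frac{2\,\Theta(1/N)^2}{\sqrt{N-1}} .
\end{equation}
This is about $1.44$ for two states, and is asymptotic to $32/(9N^2)$ for large $N$.

For erasure, let $m^o$ be uniform. Let $m^f$ give probability $a>1/N$ to one state and equal probabilities to the others. Then $d(m^o,m^f)=(N-1)^{-1/4}[\Theta(a)-\Theta(1/N)]$. As $a\to1$, the ratio between the geodesic variance of $\Sigma$ and the optimal variance tends to $[\Theta(1)/\Theta(1/N)-1]^2$. This ratio is $1$ for $N=2$, about $3.2$ for $N=3$, and about $1.6\,N^{3/2}$ for large $N$.

\subsection{The three-state chain and a register of bits}

Let $\lambda_G$ be the largest eigenvalue of $G$, so that $\sum_{x\sim y}\omega_{xy}(\mu)\le\lambda_G/2$. If a function $f$ on $\Ss$ changes by at most $1$ across each edge, then (\ref{metric}) gives
\begin{equation}\label{dlow}
d(m^o,m^f)^2\ge\frac2{\lambda_G}\Big(\sum_xf(x)\,(m^f_x-m^o_x)\Big)^2 .
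\end{equation}

The numerical example of \cite{MMP} is the chain $0$--$1$--$2$ with unit traffic, driven from $(0.9,0.05,0.05)$ to $(0.05,0.05,0.9)$. With $f(x)=x$ and $\lambda_G=\sqrt2$, (\ref{dlow}) gives $2d(m^o,m^f)^2>8.17$. Emptying state $1$ into state $0$ gives
\[
D(m^o)\le\int_0^{0.05}[s(0.95-s)]^{-1/4}\,ds\le\tfrac43\,(0.05)^{3/4}(0.9)^{-1/4},\qquad 2D(m^o)^2<0.042 .
\]
For these data and large $T$, protocols whose mean entropy production tends to zero have $\Var\,\Sigma>8.17/T$. This includes the protocols that nearly minimize the mean heat. The least possible variance is below $0.042/T$.

Finally, consider $n$ bits with unit traffic for single flips, so that $\lambda_G=n$. Start from the uniform distribution. Take any positive target in which each bit equals $1$ with probability at most $1/4$, and let $f$ count the ones. By (\ref{dlow}), asymptotically reversible protocols have $\liminf T\,\Var\,\Sigma\ge n/4$. By (\ref{rot}) and (\ref{cases}), the optimal limit is at most $10\cdot2^{-n}$. Here $T\to\infty$ at fixed $n$.

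\section{Conclusions}

At fixed reduced traffic and long times, the least fluctuations of heat, work and entropy production are governed by one length. That length never exceeds the distance from the initial Gibbs distribution to a distribution with an empty state. For the entropy production, the optimal strategy changes when the target leaves the ball of radius $D(m^o)$ around $m^o$. Inside the ball, the geodesic minimizes the central moments. Outside it, the fluctuations no longer depend on the target, and protocols that come close to the optimum must produce a mean entropy bounded away from zero.

Our results are asymptotic in $T$, and the protocols that use the empty state need forces growing like $(\ln T)^2$. We have not treated a uniform bound on the forces. Theorem~\ref{th2} identifies the two ends of the trade-off between $\E\Sigma$ and $T\,\Var\,\Sigma$. The curve joining them remains to be determined.

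\appendix

\section{Proof of the adiabatic lemma}
\label{ap:adiab}

We have $|\eps|e^{|\eps|/2}\le2|\eps|+2\eps^2\cosh(\eps/2)$. By (\ref{small}) and the Cauchy--Schwarz inequality, on every interval $[s,s']\subset[0,\tau]$ of length at most $1$,
\[
\int_s^{s'}\sum_{x\sim y}|\eps_{yx}|\,e^{|\eps_{yx}|/2}\,dt\le CT^{-1/2}.
\]
By (\ref{weq}) and $\min_x\mu_x\ge\delta$, both $u$ and $\mu$ vary by $O(T^{-1/2})$ on such an interval.

Let $L_s$ be the generator with the frozen rates $G_{xy}\sqrt{\mu_y(s)/\mu_x(s)}$. Its stationary distribution is $\mu(s)$. The actual generator differs from $L_s$ by $O(T^{-1/2})$ in $L^1([s,s'])$. Stochastic matrices have norm one on $\ell^1$, so Duhamel's formula for the transition matrix $P_{s',s}$ gives
\begin{equation}\label{duh}
\|P_{s',s}-e^{(s'-s)L_s}\|_{\ell^1\to\ell^1}\le CT^{-1/2}.
\end{equation}

By connectedness and compactness there is a $c_1\in(0,1]$, depending only on $G$ and $\delta$, with two properties. All entries of $e^{L_s}$ are at least $2c_1$, and the diagonal entries of $e^{tL_s}$ are at least $2c_1$ for $0\le t\le1$. For large $T$, (\ref{duh}) gives the same bounds for $P$, with $c_1$ in place of $2c_1$. Applying them to $P_{t,0}$ when $t\le1$, and to $P_{t,t-1}$ when $t\ge1$, proves (c).

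The lower bound on the entries also shows that $P_{s+1,s}$ contracts vectors of zero sum by a factor $1-c_1$ in $\ell^1$. Iterating this contraction proves (b). Finally, (\ref{duh}) gives $\|P_{s',s}\mu(s)-\mu(s')\|_1\le CT^{-1/2}$. Combining this with the contraction and summing a geometric series proves (a). \qed

\section{Exact matching of the final distribution}
\label{ap:land}

Let $\bar m(0)+\Delta$ be the initial law. We prescribe the evolution
\[
m(t)=\bar m(t)+(1-t/t_1)\,\Delta ,
\]
which is strictly positive for large $T$ and ends at $m^f$. Let $\bar j_{yx}(t)$ be the net current from $x$ to $y$ in the relaxation $\bar m$. Add to it a constant current, carried by a spanning tree, that produces the extra rate of change $-\Delta/t_1$. The resulting current $j=\bar j+O(\|\Delta\|_1)$ generates $m(t)$.

This current is realized by the protocol
\[
A_{yx}=\ln\frac{m_y}{m_x}+2\,\mathrm{arsinh}\frac{j_{yx}}{2\,\omega_{xy}(m)} .
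\]
The right-hand side is a smooth function of $(m,j)$, and it equals $U^f(x)-U^f(y)$ at $(\bar m,\bar j)$. Hence $A_{yx}=U^f(x)-U^f(y)+O(\|\Delta\|_1)$. It follows that $|Q+U^f(\xi_{\rm out})-U^f(\xi_{\rm in})|$ is at most $C\|\Delta\|_1$ times the number of jumps. The rates are bounded, so this number has bounded moments. Since $\Delta$ is negligible, Lemma~\ref{land} follows. \qed

\end{document}
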